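\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfI}{\mathbf{I}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{The Capacity of One-Round Fixed-Length Symmetric Private Information Retrieval with a Dishonest User, Colluding Databases and Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
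\maketitle

\begin{abstract}
The capacity of \emph{symmetric private information retrieval (SPIR)} is usually computed for a user who follows the query scheme. We determine it for a dishonest user, who may send arbitrary queries and must still learn about at most one of $K\ge2$ files. There are $N$ servers. Any $T\ge1$ of them may collude against the user, and any $X$ may hand their storage to the user; $X=0$ is the usual replicated setting. An omniscient adversary overwrites $B$ answers, and an eavesdropper taps $E$ links. We assume one round, answers of fixed length and zero-error decoding, with no limit on upload, storage or common randomness.

The capacity is positive if and only if $N>4B+T+X$ and $N>2B+E$. It then equals
\[
\min\Big\{1-\frac{2B+E}{N},\ \frac12-\frac{4B+T+X-1}{2N^*}\Big\},
\]
where $N^*\in\{N-1,N\}$ makes $N^*-T-X$ odd, except in two boundary cases. For $K\ge3$, the second term is $\frac{2}{3N}$ if $N=T+X+1$, and $\frac{2}{2N-1}$ if $N=T+X+2$. Linear schemes attain these values with perfect privacy, and the converse covers nonlinear schemes with vanishing leakage. In particular, the capacity never exceeds $1/2$. Whenever it is positive, two-round schemes with vanishing leakage approach the rate $1-\frac{2B+\max(T+X,E)}{N}$. For $X=0$, this is the honest-user capacity of Wang and Skoglund.
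\end{abstract}

\section{Introduction}
Suppose that a customer has paid for one record of a remote database and does not want to say which one. Private information retrieval (PIR)~\cite{CGKS} hides the choice from the servers. The owner of the database wants a guarantee in return, namely that the customer leaves with one record only. Schemes that give both guarantees are called symmetric (SPIR).

When Gertner, Ishai, Kushilevitz and Malkin introduced SPIR~\cite{GIKM}, they asked that the database be protected from a \emph{dishonest} user, whose queries are arbitrary. This is a natural demand, since the servers cannot compare their queries without destroying the user's privacy. They measured the total communication needed to retrieve one bit. For two servers, that cost was recently made quasi-polylogarithmic in the database size by Ball, Podolskii and Prior~\cite{BPP}.

For long files the download dominates, and the figure of merit is the \emph{capacity}, the largest number of file bits obtained per downloaded bit. Sun and Jafar~\cite{SJ} showed that the capacity of SPIR from $N$ replicated servers is $1-1/N$. Wang and Skoglund~\cite{WS} allowed $T$ colluding servers, $B$ overwritten answers and $E$ tapped links, and found the capacity
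\begin{equation}\label{eq:honest}
1-\frac{2B+\max(T,E)}{N}.
\end{equation}
Later works treat vanishing error~\cite{WSS}, general collusion, eavesdropping and response patterns~\cite{CLK,SH}, and Byzantine servers that leak their storage~\cite{NAU}. All of these capacity results impose database-privacy only on correctly generated queries. The restriction matters. In the scheme of~\cite{WS}, the user hides unit vectors inside the queries, one for each desired symbol. A user who points these vectors at different files obtains a piece of each, and no server can notice.

Another line of work studies distributed oblivious transfer~\cite{NP,BDDS}, where the files are secret-shared and the receiver may be allied with some servers. Preventing the receiver from obtaining a second secret is a recognized difficulty there~\cite{Gho}, and the number of servers it contacts is typically limited by a separate mechanism. With quantum answers and entangled servers, Song and Hayashi~\cite{SHq} give a capacity-achieving scheme that withstands a malicious user. These works do not determine the best classical download rate when all servers answer arbitrary queries.

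In this work, we determine that rate in the adversarial model of~\cite{WS}, for one round, fixed-length answers and zero-error decoding. We also let the user read the storage of any $X$ servers, so that the model covers distributed oblivious transfer. Theorem~\ref{thm:one} gives the capacity for all $K\ge2$, $T\ge1$ and all $N,X,B,E$. For $X=0$, a dishonest user costs roughly as much as replacing $T$ by $(N+T)/2$ in~\eqref{eq:honest}, and each overwritten answer calls for four extra servers instead of two. The capacity can also depend on $K$, which~\eqref{eq:honest} does not. Theorem~\ref{thm:two} shows that, whenever the one-round capacity is positive, a second round recovers the rate~\eqref{eq:honest} with vanishing leakage.

Several ingredients have precedents. Linear precoding against a cheating receiver comes from the reductions between oblivious transfers in~\cite{BCS,BCW}, and our queries are replicated secret shares~\cite{ISN}. The passage from $B$ errors to $2B$ erasures is used as in~\cite{BU,WS}. Our bound for three files follows a short path of queries, in the spirit of the converses for conditional disclosure of secrets in~\cite{LS}. The two-round scheme adapts the idea of~\cite{GIKM} of releasing a secret only for well-formed queries. The main new ingredient is a system of parity constraints on the queries. Each server can enforce them alone, and together with generic precoding they make the scheme meet the converse exactly.

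\section{Model}
\subsection{Notations}
We write $[m:n]=\{m,\dots,n\}$, and $A_{\calT}=(A_n)_{n\in\calT}$ for a set $\calT$. Logarithms are to base $2$. The column space of a matrix $\bfG$ is $\col\bfG$, and $\mathbf 1[\cdot]$ is an indicator. Throughout, $K\ge2$, $T\ge1$, $X,B,E\ge0$, and
\[
M=T+X.
\]

\subsection{Problem Description}
\noindent{\bf Database:}
The database $W=(W_1,\dots,W_K)$ consists of independent files, each uniform on $\{0,1\}^L$.

\noindent{\bf Node storage:}
A finite random variable $S$, the common randomness, is independent of $W$ and is not given to the user. Node (server) $n\in[1:N]$ stores a function $Y_n$ of $(W,S)$. If $X=0$, one may take $Y_n=(W,S)$, which is the replicated setting of~\cite{WS}. If $X>0$, the storage has to be secret-shared, as in~\cite{NP,JSJ}.

\noindent{\bf User queries:}
Node $n$ accepts queries from a finite set $\calQ_n$, and treats any other message as a fixed element of $\calQ_n$. An honest user who wants $W_k$ draws a tuple $Q^{[k]}\in\calQ_1\times\dots\times\calQ_N$ independently of $(W,S)$. A tuple $q$ is \emph{$k$-honest} if $\Pr[Q^{[k]}=q]>0$, and \emph{honest} if it is $k$-honest for some $k$.

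\noindent{\bf Node answers:}
On query $q_n$, node $n$ returns a function $A_n(q_n)$ of $q_n$ and $Y_n$. We write $A(q)$ for the tuple of answers. Answers have \emph{fixed length}: $A_n$ takes values in a finite alphabet that does not depend on the query. Let $d_n$ be the logarithm of the size of this alphabet, and let $d=\sum_n d_n$. The $d_n$ may be unequal, and may be zero.

\noindent{\bf Adversaries:}
Three requirements are those of~\cite{WS}.
\begin{itemize}
\item \emph{Decodability:} for every $k$-honest $q$, the user recovers $W_k$ without error from any word that differs from $A(q)$ in at most $B$ positions.
\item \emph{User-privacy:} for $|\calT|\le T$, the distribution of $Q^{[k]}_{\calT}$ does not depend on $k$.
\item \emph{Privacy against the eavesdropper:} for every honest $q$, any $E$ entries of $A(q)$ are jointly independent of $W$.
\end{itemize}

\noindent{\bf Dishonest user:}
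A dishonest user is allied with a set $\calX$ of at most $X$ nodes. It reads $Y_{\calX}$, sends any tuple of queries, and receives all $N$ answers. Its \emph{view} $V$ consists of its coins and everything it has seen. A \emph{simulator} is a randomized procedure that names one index $j$ without access to $W$, is given $W_j$, and outputs some $V^*$.
\begin{itemize}
\item \emph{Database-privacy with leakage $\epsilon$:} for every dishonest user there is a simulator such that $(W,V)$ and $(W,V^*)$ are within total variation distance $\epsilon$.
\end{itemize}
We call the problem with these four requirements DSPIR.

\begin{definition}
The rate of a DSPIR scheme is $R=L/d$. The capacity $C_{\mathrm{DSPIR}}$ is the supremum of the limiting rates of sequences of one-round schemes with $L\to\infty$ and $\epsilon\to0$. It is zero if there is no such sequence.
\end{definition}

\begin{definition}
A DSPIR scheme is \emph{perfect} if, for every dishonest user, some simulator reproduces the distribution of $V$ exactly for every fixed value of $W$.
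\end{definition}

As in~\cite{SH}, the download is measured by alphabet sizes, whereas~\cite{WS} uses entropies. Upload, storage and common randomness are not charged.

\section{Main Result}
\subsection{One-Round DSPIR}
Let $N^*$ be the element of $\{N-1,N\}$ for which $N^*-M$ is odd.

\begin{theorem}\label{thm:one}
Consider one-round DSPIR with $K\ge2$ files, fixed-length answers and zero-error decoding. If $N\le 4B+M$ or $N\le 2B+E$, then $C_{\mathrm{DSPIR}}=0$. Otherwise,
\[
C_{\mathrm{DSPIR}}=\min\Big\{1-\frac{2B+E}{N},\ C_0\Big\},\qquad
C_0=\begin{cases}
\dfrac{2}{3N}, & \text{if } K\ge3,\ N=M+1,\\[2mm]
\dfrac{2}{2N-1}, & \text{if } K\ge3,\ N=M+2,\\[2mm]
\dfrac12-\dfrac{4B+M-1}{2N^*}, & \text{otherwise,}
\end{cases}
\]
and the capacity is attained by perfect linear schemes.
\end{theorem}

\noindent\textit{Remark:}
Suppose that the capacity is positive and that $N-M$ is odd and at least $3$. Then
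\[
C_{\mathrm{DSPIR}}=1-\frac{2B+\max\big(\frac{N+M-1}{2},E\big)}{N},
\]
which should be compared with~\eqref{eq:honest}. The reason for the change is that user-privacy lets one set of $T$ queries serve two retrievals at once. A dishonest user can divide the other nodes between the two retrievals, and one of the two parts must then be useless.

\noindent\textit{Remark:}
Servers that are fully corrupted can collude, reveal their storage and answer wrongly. Protection from $t\ge1$ such servers corresponds to $T=X=B=t$. With $E=0$, the capacity is then positive exactly when $N\ge6t+1$, and equals $\frac12-\frac{6t-1}{2N^*}$.

\subsection{Two-Round DSPIR}
In a two-round scheme, the user sends a second query to each node after receiving the first answers. The nodes still do not communicate. The adversary may overwrite $B$ answers in each round, and the download counts both rounds. The eavesdropper sees all traffic on its $E$ links. User-privacy means that the joint distribution of $(W,S)$ and of all queries received by any $T$ nodes does not depend on $k$.

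\begin{theorem}\label{thm:two}
If $N>4B+M$ and $N>2B+E$, there are two-round zero-error DSPIR schemes with $L\to\infty$ and $\epsilon\to0$ whose rates tend to
\[
1-\frac{2B+\max(M,E)}{N}.
\]
\end{theorem}

The converse of Theorem~\ref{thm:one} also allows vanishing leakage, so the gain in Theorem~\ref{thm:two} cannot be obtained without interaction.

\section{One-Round DSPIR}
\subsection{Achievability}\label{sec:ach}
Let $r=N-M$. We first describe a scheme for any integer $z\ge\max(0,E-M)$ such that
\[
\ell=r-z-2B\ge1.
\]
Each node returns one symbol of $\F=\F_{2^s}$, where $s$ is large, and each file is a vector in $\F^\ell$. The construction rests on two ideas.
\begin{itemize}
\item Each file is encoded under many labels, and each label has $z$ noise symbols of its own. A user, honest or not, receives only $r$ useful symbols. If $2z+1\ge r$, this is barely enough to get past the noise of two labels.
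\item The labels form a grid, and the queries satisfy parity constraints along its lines. These constraints exclude the one remaining way of reaching two labels.
\end{itemize}

Choose distinct $\lambda_1,\dots,\lambda_N\in\F$. Split the $N\times(N-2B)$ Vandermonde matrix $[\lambda_n^{i-1}]$ into consecutive blocks $[\bfD,\bfG,\bfH]$ with $M$, $z$ and $\ell$ columns. Then $\calD=\col\bfD$ is an $(N,M)$-MDS code.

\emph{Step 1 (labels):}
Let $\calJ$ be the family of $T$-subsets of $[1:N]$, and identify $[1:K]$ with $\mathbb Z_K$. The set of labels is $\calU=\mathbb Z_K^{\calJ}$. The label $u=(u_J)_{J\in\calJ}$ belongs to the file
\[
\kappa(u)=\sum_{J\in\calJ}u_J \bmod K.
\]
A \emph{$J$-line} is a set of $K$ labels that agree in all coordinates except $J$. Let $\calV_J$ be the space of functions $\calU\to\F_2$ that sum to zero on every $J$-line. Let $e_u$ be the indicator function of the label $u$.

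\emph{Step 2 (storage):}
Each label $u$ has a public matrix $\bfG_u\in\F^{N\times z}$, to be chosen below, and an independent uniform vector $Z_u\in\F^z$. Put
\[
P_u=\bfG_uZ_u+\bfH W_{\kappa(u)}\in\F^N.
\]
For each $u$ and $J$, draw $P_{u,J}$ uniformly from the vectors in $P_u+\calD$ that vanish on $J$. Such vectors exist because $T\le M$. Draw $P_*$ uniformly from $P_0+\calD$, where $0$ is the all-zero label. These draws are independent. Node $n$ stores the $n$th entries $P_*(n)$ and $P_{u,J}(n)$ of all these vectors.

\emph{Step 3 (queries):}
Let $\calQ_n=\prod_{J\not\ni n}\calV_J$. To retrieve $W_k$, the user draws a uniform element of
\[
\Gamma_k=\Big\{\big(v,(x_J)_{J\in\calJ}\big):\ \kappa(v)=k,\ x_J\in\calV_J,\ \sum_J x_J=e_v+e_0\Big\}
\]
and sends $(x_J)_{J\not\ni n}$ to node $n$. The set $\Gamma_k$ is not empty. Indeed, one can walk from $0$ to any $v$ by changing one coordinate at a time, and a step from $u$ to $u'$ in coordinate $J$ has $e_u+e_{u'}\in\calV_J$.

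\emph{Step 4 (answers):}
Node $n$ returns
\begin{equation}\label{eq:answer}
A_n=P_*(n)+\sum_{J\not\ni n}\sum_{u\in\calU}x_J(u)\,P_{u,J}(n).
\end{equation}

To check user-privacy, fix $J\in\calJ$. The nodes in $J$ do not receive $x_J$. Given an element of $\Gamma_k$, add $k'-k$ to coordinate $J$ of $v$ to obtain $v'$, and add $e_v+e_{v'}$ to $x_J$. This is a bijection from $\Gamma_k$ to $\Gamma_{k'}$ that leaves the queries of the nodes in $J$ unchanged.

For decodability and privacy against the eavesdropper, we require the following.
\begin{itemize}
\item[(G1)] For every $u$, the matrices $[\bfD,\bfG_u]$ and $[\bfD,\bfG_u,\bfH]$ generate MDS codes, of dimensions $M+z$ and $N-2B$.
\end{itemize}
Since $P_{u,J}$ vanishes on $J$, the answers to an honest tuple form the vector $P_*+\sum_{J,u}x_J(u)P_{u,J}$. Given $W$ and all $Z_u$, this vector is uniform on $P_0+(P_v+P_0)+\calD=P_v+\calD$. Hence
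\[
A=\bfD Z'+\bfG_vZ_v+\bfH W_k,
\]
where $(Z',Z_v)$ is uniform and independent of $W$. By (G1), the user corrects $B$ errors and finds $W_k$. Also by (G1), any $E\le M+z$ answers are uniform and independent of $W$.

We now describe what a dishonest user sees. A smaller alliance sees less, so fix $\calX$ with $|\calX|=X$. Fix an arbitrary tuple $q$, in which node $n$ receives $(x_J^{(n)})_{J\not\ni n}$. Set $x_J^{(n)}=0$ for $n\in J$, and let
\[
\Lambda_{u,J}=\operatorname{diag}\big(x_J^{(1)}(u),\dots,x_J^{(N)}(u)\big).
\]
These matrices have entries in $\F_2$. By the definition of $\calQ_n$,
\begin{equation}\label{eq:parity}
\sum_{u\in\calU'}\Lambda_{u,J}=0\qquad\text{whenever $\calU'$ is a union of $J$-lines.}
\end{equation}
For each $J$, fix an $M$-set $J^+\supseteq J\cup\calX$. Let $\Pi_J$ be the matrix that maps $y\in\F^N$ to the unique vector in $y+\calD$ vanishing on $J^+$. Let $\Pi_*$ be any one of the $\Pi_J$. Define
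\[
\Phi_u=\mathbf 1[u=0]\,\Pi_*+\sum_J\Lambda_{u,J}\Pi_J,
\qquad
\calN=\calD+\sum_u\col(\Phi_u\bfG_u).
\]
The matrices $\Phi_u$ do not depend on the choice of the $\bfG_u$. Call a label $u$ \emph{exposed} if $\col\Phi_u\not\subseteq\calN$.

We write $\Phi\equiv\Phi'$ if $\col(\Phi-\Phi')\subseteq\calD$, so that $\Pi_J\equiv\bfI$ for every $J$. We write $\rk\Phi$ for the dimension of the image of $\col\Phi$ in the $r$-dimensional space $\F^N/\calD$.

\begin{lemma}\label{lem:view}
Given $W=w$, the distribution of $Y_{\calX}$ does not depend on $w$, and the distribution of $(Y_{\calX},A(q))$ depends on $w$ only through the coset
\begin{equation}\label{eq:coset}
\sum_u\Phi_u\bfH w_{\kappa(u)}+\calN.
\end{equation}
In particular, it depends only on the files of the exposed labels. If $q$ is $k$-honest, it depends only on $w_k$.
\end{lemma}
\begin{proof}
Write $P_{u,J}=\Pi_JP_u+S_{u,J}$ and $P_*=\Pi_*P_0+S_*$. Then $S_{u,J}$ is uniform on the codewords of $\calD$ that vanish on $J$, and $S_*$ is uniform on $\calD$. These vectors are independent of each other, and of $W$ and the $Z_u$. By~\eqref{eq:answer},
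\[
A(q)=\tilde A+\sum_{u,J}\Lambda_{u,J}S_{u,J},\qquad\text{where }\tilde A=S_*+\sum_u\Phi_uP_u.
\]
For $n\in\calX$, row $n$ of every $\Pi_J$ and every $\Phi_u$ is zero. Therefore $P_{u,J}(n)=S_{u,J}(n)$ and $P_*(n)=S_*(n)=\tilde A(n)$. This proves the claim about $Y_{\calX}$.

It also shows that $(Y_{\calX},A(q))$ is a function of $\tilde A$ and the $S_{u,J}$, and the latter are independent of $(\tilde A,W)$. Given $W=w$, the vector $\tilde A$ is uniform on the coset~\eqref{eq:coset}. A label that is not exposed does not affect this coset.

Finally, let $q$ be honest with label $v$. Then $\Lambda_{u,J}\Pi_J=x_J(u)\Pi_J$, so $\Phi_u\equiv\mathbf 1[u=v]\,\bfI$. Thus no label other than $v$ is exposed.
\end{proof}

Our second requirement is that the noise be as large as possible.
\begin{itemize}
\item[(G2)] For every $\calX$ and $q$, the family $(\bfG_u)_{u\in\calU}$ maximizes $\dim\calN$ among all families of $N\times z$ matrices over $\F$.
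\end{itemize}
Conditions (G1) and (G2) can be met together. Regard the entries of the $\bfG_u$ as variables. Condition (G1) says that certain minors do not vanish. They are nonzero polynomials, as the choice $\bfG_u=\bfG$ shows. For each pair $(\calX,q)$, take a maximizing family and a largest nonzero minor of the matrix $[\bfD,(\Phi_u\bfG_u)_u]$ at that family. This minor is a nonzero polynomial, and every family at which it does not vanish is also maximizing.

All these polynomials have degree at most $N$. Their number does not depend on $s$, because the query sets do not. For large $s$, their product has degree below $|\F|$, so it is nonzero at some point. We fix the $\bfG_u$ accordingly.

\begin{lemma}\label{lem:exposed}
Let $z\ge1$ and $2z+1\ge r$. If two distinct labels $u,u'$ are exposed, then $\rk\Phi_u\ge z+1$, $\rk\Phi_{u'}\ge z+1$, and $\Phi_v\equiv0$ for every other label $v$.
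\end{lemma}
\begin{proof}
We work in $\F^N/\calD$. The space $\calN/\calD$ is spanned by a list of generators, $z$ for each label $v$, namely the columns of $\Phi_v\bfG_v$. Every maximizing family has the following property.
\begin{quote}
$(*)$ No generator of an exposed label lies in the span of the other generators in the list.
\end{quote}
Indeed, suppose that a generator $\Phi_vg$ of an exposed label $v$ did. Replace the column $g$ of $\bfG_v$ by a vector $g'$ with $\Phi_vg'\notin\calN$. The other generators still span $\calN/\calD$, so the dimension increases, which is impossible.

By $(*)$, $\dim(\calN/\calD)$ equals $z$ times the number of exposed labels, plus the dimension spanned by the generators of the other labels. Since some label is exposed, $\calN\ne\F^N$, and so $\dim(\calN/\calD)\le r-1\le2z$. It follows that $u$ and $u'$ are the only exposed labels, that their $2z$ generators form a basis of $\calN/\calD$, and that all other generators are zero. The image of $\Phi_u$ contains $z$ independent vectors inside $\calN/\calD$ and one vector outside it. Thus $\rk\Phi_u\ge z+1$, and likewise for $u'$.

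Suppose that $\Phi_v\not\equiv0$ for another label $v$, and choose $g$ with $\Phi_vg\notin\calD$. Since $v$ is not exposed, $\Phi_vg\in\calN$. Replace a column of $\bfG_v$ by $g$. This leaves $\calN$ unchanged, so the new family is maximizing for $(\calX,q)$ and has the same exposed labels. But the new generator is a nontrivial combination of the generators of $u$ and $u'$. One of those therefore lies in the span of the rest of the list, contrary to $(*)$.
\end{proof}

The next lemma is the purpose of the grid of labels.

\begin{lemma}\label{lem:grid}
If $u\ne u'$ and $\Phi_v\equiv0$ for all $v\notin\{u,u'\}$, then $\rk\Phi_u+\rk\Phi_{u'}\le r$.
\end{lemma}
\begin{proof}
Choose $J$ with $u_J\ne u'_J$. Let $\calU_1=\{v:v_J=u_J\}$ and $\calU_2=\calU\setminus\calU_1$. By assumption,
\[
\Phi_u\equiv\sum_{v\in\calU_1}\Phi_v,\qquad\Phi_{u'}\equiv\sum_{v\in\calU_2}\Phi_v.
\]
For $J'\ne J$, both $\calU_1$ and $\calU_2$ are unions of $J'$-lines. By~\eqref{eq:parity}, the terms with index $J'$ cancel in both sums. The whole of $\calU$ is a union of $J$-lines, and the characteristic is $2$, so
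\[
\sum_{v\in\calU_1}\Lambda_{v,J}=\sum_{v\in\calU_2}\Lambda_{v,J}=:\Lambda.
\]
This is a diagonal matrix with entries $0$ and $1$. The label $0$ lies in exactly one of $\calU_1,\calU_2$, and $\Pi_*\equiv\Pi_J$. Hence $\Phi_u$ and $\Phi_{u'}$ are equivalent, in some order, to $\Lambda\Pi_J$ and $(\bfI+\Lambda)\Pi_J$. Only the $r$ rows of $\Pi_J$ outside $J^+$ are nonzero, and each of them survives in exactly one of these two matrices. The two ranks therefore add up to at most $r$.
\end{proof}

\begin{lemma}\label{lem:base}
Suppose that $N\ge M+2$, or that $N=M+1$ and $K=2$. If
\[
\ell=N-2B-\max\Big(\Big\lfloor\frac{N+M}{2}\Big\rfloor,E\Big)\ge1,
\]
then for every large $s$ there is a perfect linear DSPIR scheme with $L=\ell s$ and $d_1=\dots=d_N=s$.
\end{lemma}
\begin{proof}
Use the construction with $z=\max(\lfloor r/2\rfloor,E-M)$, which gives the stated $\ell$. We claim that for every $\calX$ and $q$, the coset~\eqref{eq:coset} depends on at most one file.

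If $r\ge2$, then $z\ge1$ and $2z+1\ge r$. If two labels were exposed, Lemmas~\ref{lem:exposed} and~\ref{lem:grid} would give $2z+2\le r$. So at most one label is exposed.

If $r=1$ and $K=2$, each $\Pi_J$ has a single nonzero row, so $\Lambda_{u,J}\Pi_J\in\{0,\Pi_J\}$. Each of the two sums $\sum_{\kappa(u)=k}\Phi_u$, $k=1,2$, is therefore equivalent to $0$ or to $\bfI$. By~\eqref{eq:parity}, they add up to $\Pi_*\equiv\bfI$. One of them is thus equivalent to $0$, and its file drops out of~\eqref{eq:coset}.

This proves the claim. Let $j(q)$ be an index such that the coset depends only on $w_{j(q)}$. The simulator draws the user's coins and $Y_{\calX}$, which by Lemma~\ref{lem:view} needs no knowledge of $W$. It computes the tuple $q$ that the user would send, and asks for $W_{j(q)}$. It then draws $A(q)$ from its conditional distribution given $Y_{\calX}$. By Lemma~\ref{lem:view}, this distribution is determined by $W_{j(q)}$, and the simulation is exact for every value of $W$.
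\end{proof}

To finish, let $N>4B+M$ and $N>2B+E$. It suffices to achieve one of the two rates $1-\frac{2B+E}{N}$ and $C_0$.

\emph{Case 1: $K=2$ or $N\ge M+3$.}
If $E\ge\lfloor(N+M)/2\rfloor$, Lemma~\ref{lem:base} gives the rate $1-\frac{2B+E}{N}$. Otherwise $E\le(N^*+M-1)/2$. We then use only $N^*$ nodes, noting that $N^*\ge M+3$ whenever $N\ge M+3$. Lemma~\ref{lem:base} applies with $\ell=(N^*-M-4B+1)/2\ge1$, and the rate is $\ell/N^*=C_0$.

\emph{Case 2: $K\ge3$ and $N=M+1$.}
Here $B=0$ and $E\le M$. Let each node play the role of three virtual nodes. Apply Lemma~\ref{lem:base} to the $3M+3$ virtual nodes, with $(T,X,E)$ replaced by $(3T,3X,3M)$. Any set of real nodes controls three times as many virtual nodes, so all requirements carry over. We get $\ell=2$ and the rate $\frac{2}{3N}$.

\emph{Case 3: $K\ge3$ and $N=M+2$.}
Here $B=0$ and $E\le M+1$. If $E=M+1$, Lemma~\ref{lem:base} gives the rate $1-E/N$. If $E\le M$, let one node play one virtual node and let every other node play two. Apply Lemma~\ref{lem:base} to the $2M+3$ virtual nodes, with $(T,X,E)$ replaced by $(2T,2X,2M)$. Again $\ell=2$, and the rate is $\frac{2}{2N-1}$.

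\subsection{Converse}\label{sec:conv}
Fix any one-round scheme with leakage $\epsilon\le1/16$ and $L\ge3$. No linearity or symmetry is assumed. Number the nodes so that $d_1\ge\dots\ge d_N$. For $n>N$, append dummy nodes with one possible query, constant storage and a constant answer, so that $d_n=0$. This preserves all the requirements.

\begin{lemma}\label{lem:extend}
If $q$ is $k$-honest and $|\calT|\le T$, then for every $k'$ there is a $k'$-honest tuple that agrees with $q$ on $\calT$.
\end{lemma}
\begin{proof}
By user-privacy, $\Pr[Q^{[k']}_{\calT}=q_{\calT}]=\Pr[Q^{[k]}_{\calT}=q_{\calT}]>0$.
\end{proof}

\begin{lemma}\label{lem:erase}
If $q$ is $k$-honest, then $A(q)$ determines $W_k$ even after any $2B$ of its entries are erased.
\end{lemma}
\begin{proof}
Suppose that two realizations of $(W,S)$ give answer tuples that agree outside the erased positions. Some word then differs from each of them in at most $B$ positions. The decoder is correct on this word in both realizations, so they have the same $W_k$.
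\end{proof}

The last lemma expresses database-privacy in terms of lists of candidates.

\begin{lemma}\label{lem:list}
Let $k_1,\dots,k_m$ be distinct indices. Suppose that a dishonest user computes from its view a set $\calL$ of $m$-tuples of $L$-bit strings. Suppose also that fixing any one coordinate to any value always leaves at most $\mu$ tuples of $\calL$. Then
\[
\Pr\big[(W_{k_1},\dots,W_{k_m})\in\calL\big]\le\epsilon+\mu\,2^{-(m-1)L}.
\]
\end{lemma}
\begin{proof}
Let $\calL$ be empty on views that cannot occur. Replacing $V$ by $V^*$ changes the probability by at most $\epsilon$. Given the simulator's index $j$, the file $W_j$ and $V^*$, the other files are independent and uniform. If $j$ is one of the $k_i$, there are at most $\mu$ candidates for the remaining $m-1$ files. If not, there are at most $|\calL|\le\mu2^L$ candidates for all $m$ files. In both cases the conditional probability is at most $\mu2^{-(m-1)L}$.
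\end{proof}

\subsubsection{The bound from the eavesdropper}
Fix a $1$-honest tuple and a possible value of the answers of nodes $1,\dots,E$. These answers are independent of $W$, so all $2^L$ values of $W_1$ remain possible. Erase the next $2B$ answers. By Lemma~\ref{lem:erase}, the remaining ones distinguish all these values. Hence
\[
L\le\sum_{n>2B+E}d_n.
\]
No scheme exists if $N\le2B+E$. Otherwise the sum consists of the $N-2B-E$ smallest of $d_1,\dots,d_N$, and so $R\le1-\frac{2B+E}{N}$.

\subsubsection{The bound from two files}
Let $\calX=[1:X]$ and $\calT=[X+1:M]$. By Lemma~\ref{lem:extend}, there are a $1$-honest tuple $q^1$ and a $2$-honest tuple $q^2$ that agree on $\calT$. Consider the user who reads $Y_{\calX}$, follows $q^1$ at $\calT$ and at nodes $M+1,M+3,\dots$, and follows $q^2$ at nodes $M+2,M+4,\dots$. From $Y_{\calX}$, it computes the answers of $\calX$ to both tuples. Put
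\[
\Delta=4B+M,\qquad\sigma=d_{\Delta+1}+d_{\Delta+3}+d_{\Delta+5}+\cdots.
\]
Of the answers to $q^2$, the user lacks only those of nodes $M+1,M+3,\dots$. It treats the first $2B$ of these as erased and tries all values of the rest. By Lemma~\ref{lem:erase}, it obtains a list of at most $2^\sigma$ strings that contains $W_2$. In the same way it obtains a list that contains $W_1$, of size at most $2^{d_{\Delta+2}+d_{\Delta+4}+\cdots}\le2^\sigma$. Lemma~\ref{lem:list}, applied to the product of the two lists, gives $1\le\epsilon+2^{\sigma-L}$. Hence
\begin{equation}\label{eq:two}
L\le\sigma+1.
\end{equation}
If $N\le\Delta$, then $\sigma=0$ and no such scheme exists.

Let $N>\Delta$. The vector $(d_1,\dots,d_N)$ is a nonnegative combination of the vectors $(1,\dots,1,0,\dots,0)$ with $n$ ones, $n\in[1:N]$. Consider the ratio $\sigma/d$ for such a vector. It is zero if $n\le\Delta$. If $n-\Delta$ is positive and odd, it is $\frac12-\frac{\Delta-1}{2n}$, which is nondecreasing in $n$. If $n-\Delta$ is positive and even, it is smaller than the ratio at $n-1$. The ratio is thus largest at $n=N^*$, and~\eqref{eq:two} gives
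\[
L\le\Big(\frac12-\frac{4B+M-1}{2N^*}\Big)d+1.
\]
Letting $L\to\infty$ proves the converse outside the two boundary cases.

\subsubsection{The bound from three files}
Let $K\ge3$ and $N\in\{M+1,M+2\}$. Node $M+2$ is a dummy node if $N=M+1$. Let $\calX=[1:X]$ and $\calT_0=[X+1:M-1]$, so that $|\calT_0|=T-1$. Take a $2$-honest tuple $q^2$. By Lemma~\ref{lem:extend}, there is a $1$-honest $q^1$ that agrees with $q^2$ on $\calT_0\cup\{M\}$. There is also a $3$-honest $q^3$ that agrees with $q^2$ on $\calT_0\cup\{M+1\}$.

The dishonest user reads $Y_{\calX}$ and sends the common queries to $\calT_0$. It follows $q^3$ at node $M$, $q^1$ at node $M+1$, and $q^2$ at node $M+2$. The table shows the answers of these three nodes. Letters denote answers that the user did not ask for.
\[
\begin{array}{c|ccc}
 & \text{node }M & \text{node }M+1 & \text{node }M+2\\ \hline
q^1 & a & \text{seen} & c\\
q^2 & a & b & \text{seen}\\
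q^3 & \text{seen} & b & c'
\end{array}
\]
The tuple $\omega=(a,b,c,c')$ lies in a set $\Omega$ of size $2^\delta$, where
\[
\delta=d_M+d_{M+1}+2d_{M+2}.
\]
Let $\calT_i$ consist of $\calT_0$ and the node marked ``seen'' in row $i$, so that $|\calT_i|=T$. Let $V_i$ consist of $Y_{\calX}$ and the answers of $\calT_i$ to $q^i$. By decodability, $W_i=f_i(V_i,\omega)$ for some functions $f_1,f_2,f_3$, which we extend arbitrarily to all arguments.

Call a string $w$ \emph{heavy for $V_i$} if $f_i(V_i,\omega')=w$ for more than $6\cdot2^{\delta-L}$ elements $\omega'\in\Omega$. Fewer than $2^L/6$ strings are heavy. We claim that
\begin{equation}\label{eq:heavy}
\Pr[W_i\text{ is heavy for }V_i]\le\epsilon+\tfrac16.
\end{equation}
To see this, choose $i'\ne i$ and an $i'$-honest tuple that agrees with $q^i$ on $\calT_i$. A second user, who reads $Y_{\calX}$ and sends this tuple, sees $V_i$ and decodes $W_{i'}$. It lists the pairs $(w,W_{i'})$ with $w$ heavy for $V_i$. Lemma~\ref{lem:list} with $m=2$ and $\mu=2^L/6\ge1$ gives~\eqref{eq:heavy}.

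Return to the first user, who sees $V_1$, $V_2$ and $V_3$. Let $\calL$ be the set of triples
\[
\big(f_1(V_1,\omega'),\,f_2(V_2,\omega'),\,f_3(V_3,\omega')\big),\qquad\omega'\in\Omega,
\]
in which, for each $i$, the $i$th entry is not heavy for $V_i$. By~\eqref{eq:heavy}, $(W_1,W_2,W_3)\in\calL$ with probability at least $\frac12-3\epsilon$. Fixing one coordinate leaves at most $6\cdot2^{\delta-L}$ triples of $\calL$. Lemma~\ref{lem:list} with $m=3$ therefore gives
\[
\tfrac14\le\tfrac12-4\epsilon\le6\cdot2^{\delta-3L},\qquad\text{so that}\qquad\delta\ge3L-5.
\]

If $N=M+1$, then $\delta$ is the sum of the two smallest of $d_1,\dots,d_N$. Hence $d\ge N\delta/2\ge N(3L-5)/2$, and the limiting rate is at most $\frac{2}{3N}$.

If $N=M+2$, then~\eqref{eq:two} gives $d_{M+1}\ge L-1$. Therefore
\begin{align*}
d&\ge Md_M+d_{M+1}+d_{M+2}
=\frac\delta2+\Big(M-\frac12\Big)d_M+\frac12d_{M+1}\\
&\ge\frac{3L-5}{2}+M(L-1).
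\end{align*}
The limiting rate is at most $\frac{2}{2M+3}=\frac{2}{2N-1}$. This completes the proof of Theorem~\ref{thm:one}.

\section{Two-Round DSPIR}
We now prove Theorem~\ref{thm:two}. In the first round, the user retrieves short passwords that unlock one honest tuple of queries. The low one-round rate is paid only on these passwords.

\subsection{Achievability}
The \emph{main scheme} is the construction of Section~\ref{sec:ach} with $z=\max(0,E-M)$. It has $\ell=N-2B-\max(M,E)\ge1$. It satisfies decodability, user-privacy and privacy against the eavesdropper, and Lemma~\ref{lem:view} applies to it. Its query sets and honest tuples do not depend on $s$.

\emph{Step 1 (storage):}
For every node $n$ and every $q_n\in\calQ_n$, draw an independent uniform password $\tau(n,q_n)$ of $t=\lceil\sqrt s\,\rceil$ bits. Form an auxiliary database with one file for each honest tuple $q$ of the main scheme, namely
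\[
\big(\tau(1,q_1),\dots,\tau(N,q_N)\big).
\]
Store it with a perfect scheme from Theorem~\ref{thm:one}, using $E=0$, fresh randomness and padding if necessary. Such a scheme exists because $N>4B+M$. The auxiliary files are correlated, but the guarantees of a perfect scheme hold for every value of the database. Node $n$ keeps its storage for both schemes and its own passwords $\tau(n,\cdot)$.

\emph{Step 2 (first round):}
The user draws $q=Q^{[k]}$ as in the main scheme, and retrieves the auxiliary file with index $q$.

\emph{Step 3 (second round):}
The user sends $q_n$ and $\tau(n,q_n)$ to node $n$. The node answers as in the main scheme if the password matches the query, and returns $0$ otherwise.

Both rounds correct $B$ errors, so the user decodes $W_k$, and the adversary has no influence on the second queries. The first-round queries of a set $\calT$ of $T$ nodes are independent of $(q,W,S)$, and their distribution does not depend on $k$. Its second-round queries are a function of $q_{\calT}$ and $S$. This gives user-privacy. Given $q$, the first round and the passwords are independent of $W$ and of the main scheme's randomness. They therefore give the eavesdropper no help.

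The first round downloads $O(t)$ bits, so the rate is $\ell s/(Ns+O(t))$, which tends to $\ell/N$.

\subsection{Database-Privacy}
Fix a dishonest user and its allies $\calX$. Let $O$ consist of the user's coins, the main-scheme storage of $\calX$ and the passwords of $\calX$. Condition on $W$, on the main scheme's randomness and on all passwords. The user is then a dishonest user of the auxiliary scheme, with side information $O$.

We may thus replace the auxiliary scheme by the simulator of Lemma~\ref{lem:base} without changing any distribution. This simulator selects an honest tuple $q^*$ using only $O$ and fresh coins, and reads only the passwords $\tau(n,q^*_n)$. Every password $\tau(n,q_n)$ with $n\notin\calX$ and $q_n\ne q^*_n$ is then still uniform and independent of the user's view. Each node is offered one password, so the probability that the user supplies any of these correctly is at most $N2^{-t}$. Up to this total variation distance, we may assume that every node $n\notin\calX$ returns $0$ on all queries other than $q^*_n$.

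The modified experiment can be simulated from one file. By Lemma~\ref{lem:view}, $O$, the passwords and the first round can be generated without knowledge of $W$. Let $k$ be the index for which $q^*$ is $k$-honest. The simulator asks for $W_k$ and draws $A(q^*)$ conditionally on the main-scheme storage of $\calX$, which is possible by the last statement of Lemma~\ref{lem:view}. It passes on the answers of those nodes outside $\calX$ that received $q^*_n$ with the right password, and returns $0$ for the others. It computes the answers of $\calX$ from their storage. Hence $\epsilon\le N2^{-t}\to0$, and Theorem~\ref{thm:two} follows.

\section{Discussion}
\subsection{Common Randomness}
The scheme of Section~\ref{sec:ach} uses fresh noise for every label. For replicated databases ($X=0$), most of it can be removed. The answers have the form $A(q)=\mathbf P(q)W+\mathbf Q(q)S$, where $S$ is a uniform vector over $\F$ and $\mathbf Q(q)$ has $N$ rows. Here $N$ counts the real or virtual nodes in use.

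By the polynomial argument used for (G2), for large $s$ there is one matrix $\mathbf F$ with $N$ columns such that $\mathbf Q(q)\mathbf F$ has the same rank as $\mathbf Q(q)$ for every $q$. Replace $S$ by $\mathbf FS'$, with $S'$ uniform on $\F^N$. For every $q$, the distribution of $A(q)$ given $W$ is unchanged, so all requirements still hold. Thus, for $X=0$, a positive capacity is attained with common randomness of $1/C_{\mathrm{DSPIR}}$ times the file size, however large $K$ is. We do not know the least amount that suffices.

\subsection{Upload and Other Models}
Our queries do not grow with the file size, but they involve $K^{\binom NT}$ labels, and the field is correspondingly large. It would be useful to attain the capacity with short queries and short files. The converse uses fixed answer lengths, and we make no claim about the expected download of variable-length schemes. Finally, Theorem~\ref{thm:two} is an achievability result. It leaves open whether its rate can be reached with perfect database-privacy, or when $2B+M<N\le4B+M$.

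\end{document}
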